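# A CRITICAL DISTANCE FOR OPTIMAL PATHS OVER THE QUADRATIC WASSERSTEIN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the length of paths in $\mathcal W_2(\mathbb R^N)$ weighted by a local functional $\int f(u)\,dx$ of the density. We assume that $f$ is superlinear and satisfies two concavity conditions, which hold for $s^q$ and for $s^q\exp(-s^{-\kappa/N})$ when $q>1$ and $0<\kappa\le1$. We prove that two distinct measures at finite weighted distance are joined by an optimal path if and only if their barycenters are closer than an explicit critical distance. This distance is infinite exactly when $s^{1/N}\log f(s)\to0$ as $s\to0$.

## 1. Introduction

A transport which prefers spread configurations can be modelled by a conformal change of the Wasserstein metric. This model is due to Brancolini, Buttazzo and Santambrogio [5]. Its optimality conditions and some self-similar solutions were found in [2], its atomic counterpart was studied further in [3], and more general actions were considered in [6].

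The problem is to minimize the energy
$$\mathcal J(\gamma)=\int_0^1J(\gamma(t))|\gamma'|(t)\,dt,\qquad J(\mu)=\begin{cases}\int f(u)\,dx&\text{if }\mu=u\cdot\mathcal L^N,\\+\infty&\text{otherwise,}\end{cases}$$
among Lipschitz paths joining two probabilities $\mu_0\ne\mu_1$. On $\mathbb R^N$ a minimizing sequence may spread the mass indefinitely. In [5] this is excluded by hypothesis H2, namely $\int_0^\infty\inf_{B_r(\mu_0)}J\,dr=+\infty$. For $f(s)=s^q$ existence is proved there when $q<1+1/N$, and the case of general $q$ is left open [5, Theorem 4.4 and Remark 4.5]. We know of no later existence or nonexistence result for these functionals when H2 fails.

Here we determine how far existence extends in $\mathcal W_2(\mathbb R^N)$, for integrands satisfying conditions G1 and G2 of Section 2. Let $b(\mu)$ be the barycenter of $\mu$, let $B_1$ be the unit ball, and set
$$\rho=\lim_{s\to0}s^{1/N}\log\frac1{f(s)},\qquad c=|B_1|^{1/N}\sqrt{\frac{N+2}N}.\tag{1.1}$$
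If some path from $\mu_0$ to $\mu_1$ has finite energy, we find:

- if $\rho=0$, an optimal path exists;
- if $\rho>0$ and $|b(\mu_0)-b(\mu_1)|<\pi/(c\rho)$, an optimal path exists;
- if $\rho>0$ and $|b(\mu_0)-b(\mu_1)|\ge\pi/(c\rho)$, no optimal path exists.

Thus, within this class, the nonintegrable decay required by H2 can be relaxed to subexponential decay, and no further. The first statement covers all powers $q>1$, so it settles the question of [5, Remark 4.5] in $\mathcal W_2$.

In Section 2 we introduce rays, the cheapest paths to infinity. Section 3 proves the lower bound which gives nonexistence. Section 4 shows that rays are approximate gradient flows of $J$, and that any two of them merge, up to translation, at the scale on which $J$ decays. Section 5 uses this to build a shortcut between two rays.

Some ingredients have known antecedents. The number $\pi$ is the width of the grim reaper curves, the nonvertical geodesics of $e^{-2y}(dx^2+dy^2)$. Lemma 2.3 is a variant of dimensional displacement convexity [9]. Lemma 4.4 combines the deficit in the arithmetic-geometric inequality with an $L^1$ Poincaré inequality, as is done in [8] and [10]. For the one-dimensional porous medium equation, the improvement of Wasserstein contraction by centering appears in [7]. Our proofs use the quadratic cost, and we do not know the corresponding criterion in $\mathcal W_p$ for $p\neq2$.

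## 2. The General Framework

We write $W$ for the distance of $\mathcal W_2(\mathbb R^N)$, $M(\mu)=W(\mu,\delta_0)$, and $D(\mu_0,\mu_1)$ for the infimum of $\mathcal J$. If $\mu$ has density $u$, we set $\lambda_\mu=u^{-1/N}$. Writing $f(s)=s\,g(s^{-1/N})$ and $f(0)=0$, we have $J(\mu)=\int g(\lambda_\mu)\,d\mu$. Our assumptions are:

- (G1): $g$ is smooth and positive on $(0,\infty)$, $g'<0$, $g(0+)=+\infty$, and $\ell=-g/g'$ is concave;
- (G2): for large $\lambda$, the ratio $g'^2/(gg'')$ is a concave function of $\log g$.

By G1, $\ell$ is nondecreasing and $\ell'\le\ell/\lambda$. Hence $g$ is log-convex, tends to $0$, and $\rho=\lim_{\lambda\to\infty}1/\ell$. The pressure $P(s)=sf'(s)-f(s)=\lambda^{1-N}|g'(\lambda)|/N$, where $\lambda=s^{-1/N}$, is strictly increasing. So $f$ is strictly convex and superlinear, and $J$ is weakly lower semicontinuous.

Let $\Lambda:\mathbb R\to(0,\infty)$ be the inverse of $-\log g$, and set
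$$\eta=\Lambda''/\Lambda'=\ell'(\Lambda),\qquad\chi=\frac\eta{1+\eta}=1-\frac{g'^2}{gg''}(\Lambda).$$
The function $\eta$ is nonincreasing, with a limit $\eta_\infty\ge0$. By G2, $\chi$, and hence $\eta$, is convex near $+\infty$.

**Theorem 2.1.** *Assume G1 and G2, and let $\mu_0\ne\mu_1$ satisfy $D(\mu_0,\mu_1)<+\infty$. Then an optimal path from $\mu_0$ to $\mu_1$ exists if and only if*
$$c\rho\,|b(\mu_0)-b(\mu_1)|<\pi.$$

**Example 2.2.** Let $f(s)=s^q\exp(-s^{-\kappa/N})$ with $q>1$ and $0<\kappa\le1$. Then $1/\ell=N(q-1)/\lambda+\kappa/\lambda^{1-\kappa}$, so $\ell$ is concave, being a harmonic sum of positive concave functions. Moreover $\chi''$ is a rational function of $\Lambda$ and $\Lambda^\kappa$, so it eventually has constant sign. As $\chi$ is bounded and nonincreasing, G2 follows.

If $q<1+1/N$, then $D$ is always finite by [5, Theorem 4.4], because $f(s)\le s^q$. In this case every pair is joined by an optimal path when $\kappa<1$. When $\kappa=1$ this is true exactly for the pairs whose barycenters are closer than $\pi/c$, which equals $\pi/\sqrt{12}$ on the line.

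We use three standard facts. Here $T_\mu^\nu$ is the optimal map between absolutely continuous measures.

- (T1): If $T=T_\mu^\nu$, then $\lambda_\nu\circ T=\lambda_\mu(\det\nabla T)^{1/N}$ holds $\mu$-a.e., where $\nabla T$ is the absolutely continuous part of the positive semidefinite measure $DT$ (see [11]).
- (T2): A locally Lipschitz curve $\gamma$ of absolutely continuous measures has, for a.e. $s$, a tangent field $v=\lim_{h\to0}(T_{\gamma(s)}^{\gamma(s+h)}-\mathrm{id})/h$ in $L^2(\gamma(s))$ (see [1, Proposition 8.4.6]). For two such curves, moving an optimal plan along both fields gives, a.e.,
$$\tfrac12\tfrac d{ds}W^2(\gamma,\tilde\gamma)=\int v\cdot(\mathrm{id}-T_\gamma^{\tilde\gamma})\,d\gamma+\int\tilde v\cdot(\mathrm{id}-T_{\tilde\gamma}^\gamma)\,d\tilde\gamma.$$
- (T3): $W^2(\mu,\nu)=|b(\mu)-b(\nu)|^2+W^2(\mu^\circ,\nu^\circ)$, where $\mu^\circ$ is the centered translate of $\mu$.

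When $J(\mu)$ is finite we set $K(\mu)=\int(g'^2/g'')(\lambda_\mu)\,d\mu$, so that $0<K\le J$.

**Lemma 2.3.** *Let $(\mu_t)_{t\in[0,1]}$ be a Wasserstein geodesic with $J$ finite at its ends, and let $\bar K=\sup_tK(\mu_t)$. Then $\iota(t)=J(\mu_t)$ is convex and $\exp(-\iota/\bar K)$ is concave. Moreover, if $\mu_n\to\mu$ and $J(\mu_n)\to J(\mu)<+\infty$, then $K(\mu_n)\to K(\mu)$.*

*Proof.* By T1, $\iota(t)=\int g(\lambda_t)\,d\mu_0$ with $\lambda_t$ concave in $t$. So $\iota$ is convex, and the Cauchy-Schwarz inequality gives $\iota''\ge\int g''(\lambda_t)\dot\lambda_t^2\,d\mu_0\ge\iota'^2/\bar K$ in the sense of distributions. In the last statement, strict convexity of $f$ implies that the densities converge in $L^1$ (see [13]). Generalized dominated convergence applies, since $g'^2/g''\le g$. □

We define the *escape cost*
$$E(\mu)=\inf\Big\{\int_0^\infty J(\gamma(s))\,ds:\ \gamma\text{ is 1-Lipschitz},\ \gamma(0)=\mu\Big\}.$$
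It is translation invariant and satisfies $E(\mu)\le D(\mu,\nu)+E(\nu)$. A minimizer with finite cost will be called a *ray*.

**Lemma 2.4.**

(i) *If $E(\mu)<+\infty$, there is a ray from $\mu$. Rays have unit speed and constant barycenter. Their bounded arcs are optimal paths and their terminal arcs are rays.*

(ii) *We have $D(\mu_0,\mu_1)\le E(\mu_0)+E(\mu_1)$. If the inequality is strict, an optimal path exists.*

*Proof.* Closed balls are weakly compact, and $W$ and $J$ are weakly lower semicontinuous. So the Ascoli-Arzelà theorem and Fatou's lemma give a ray, as in [5, Theorem 2.4]. For the same reason $J$ has a positive minimum on each closed ball, so a ray has infinite length. Its speed is $1$, since otherwise arclength parametrization would lower the cost. The centered curve $\gamma^\circ$ is also a ray, so $b(\gamma)$ is constant by T3. The rest of (i) follows by replacing arcs.

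For (ii), take rays $\gamma^0,\gamma^1$ and join $\gamma^0(s)$ to $\gamma^1(s)$ by a geodesic. This costs at most $(2s+W(\mu_0,\mu_1))\big(J(\gamma^0(s))+J(\gamma^1(s))\big)$, whose lower limit is zero by integrability. This proves the inequality.

Now parametrize a minimizing sequence by arclength. If the lengths are bounded along a subsequence, the proof of [5, Theorem 2.4] gives a minimizer. Otherwise the two halves of the paths converge, up to a subsequence, to competitors for $E(\mu_0)$ and $E(\mu_1)$. Fatou's lemma then gives $E(\mu_0)+E(\mu_1)\le D(\mu_0,\mu_1)$. □

From now on $B$ is the open ball of center $0$ and radius $\sqrt{(N+2)/N}$, and $U$ is the uniform probability on it. Thus $M(U)=1$ and $\lambda_U=c$.

## 3. The Case of Distant Barycenters

**Theorem 3.1.** *Assume G1 and $\rho>0$, and set $r_*=1/(c\rho)$. Every nonconstant path $\gamma$ of finite energy from $\mu_0$ to $\mu_1$ satisfies*
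$$\mathcal J(\gamma)>E(\mu_0)+E(\mu_1)+\big(|b(\mu_0)-b(\mu_1)|-\pi r_*\big)\min_tJ(\gamma(t)).$$
*In particular, no path is optimal when $|b(\mu_0)-b(\mu_1)|\ge\pi r_*$.*

*Proof.* If $J(\mu)$ is finite, the curve $s\mapsto(\mathrm{id}+sT_\mu^U)_\#\mu$ is 1-Lipschitz. By T1 and Minkowski's determinant inequality, the value of $\lambda$ along each trajectory is at least $\lambda_\mu+cs$. Hence, for any value of $\rho$,
$$E(\mu)\le\frac1c\int\Big(\int_{\lambda_\mu}^\infty g\Big)d\mu.\tag{3.1}$$
Since $g(\lambda+t)\le e^{-\rho t}g(\lambda)$, we get $E\le r_*J$.

Parametrize $\gamma$ by arclength and regard $j=J(\gamma)$, $b=b(\gamma)$ and $E=E(\gamma)$ as functions of $s$. Let $j_*>0$ be the minimum of $j$. By T3 and translation invariance, $E$ is absolutely continuous and $|E'|\le j\sqrt{1-|b'|^2}$. Set $\Theta(x)=\sqrt{(1-r_*^2j_*^2/x^2)_+}$. The Cauchy-Schwarz inequality and $E\le r_*j$ give
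$$j\ge j_*|b'|+\sqrt{j^2-j_*^2}\,\sqrt{1-|b'|^2}\ge j_*|b'|+\Theta(E)|E'|.$$
At a point where $j=j_*$ we have $E\le r_*j_*$, and $\Theta$ vanishes on $(0,r_*j_*]$. Integrating on both sides of such a point,
$$\mathcal J(\gamma)\ge j_*|b(\mu_0)-b(\mu_1)|+\int_0^{E(\mu_0)}\Theta+\int_0^{E(\mu_1)}\Theta.$$
The stated inequality follows because $\Theta<1$ and $\int_0^\infty(1-\Theta)=\frac\pi2r_*j_*$. The last assertion follows from Lemma 2.4(ii). □

## 4. The Behaviour of Rays

Let $\gamma$ be a ray, with tangent field $v$, and let $j=J\circ\gamma$.

**Lemma 4.1.** *The function $j$ is finite and convex on $(0,\infty)$, and decreases strictly to $0$. For a.e. $s$ there is $\beta\ge0$ such that, with $K=K(\gamma(s))$,*
$$j''=j'^2/K+\beta^2j'^2/j,\tag{4.1}$$
*and such that, for every $\nu$ with $J(\nu)<+\infty$,*
$$\int v\cdot(\mathrm{id}-T_{\gamma(s)}^\nu)\,d\gamma(s)\le\frac{J(\nu)-j}{|j'|}+3\beta\,W(\gamma(s),\nu).\tag{4.2}$$

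*Proof.* Comparison with a geodesic gives $\int_{s_0}^{s_1}j\le(s_1-s_0)(j(s_0)+j(s_1))/2$. If $j$ exceeded one of its chords somewhere, this inequality would fail on a component of the open set where it does. So $j$ is convex. Being positive and integrable, it is finite and decreases strictly to $0$.

Fix $s$ at which T2 holds and $j$ has a second order expansion. Put $H=j'^2/K$ and $G=j''-H$. The energy of $\gamma$ on $[s-h,s+h]$ is
$$2hj+\tfrac13j''h^3+o(h^3).\tag{4.3}$$
Suppose that two measures tend to $\gamma(s)$, and that their values of $J$ are at most $\iota_0$ and $\iota_1$, where $\iota_0,\iota_1\to j$. By convexity and semicontinuity, $J\to j$ uniformly on the geodesic joining them. By Lemma 2.3, $\bar K\to K$ and the mean of $J$ on this geodesic is at most
$$\frac{\iota_0+\iota_1}2-(1+o(1))\frac{(\iota_1-\iota_0)^2}{12K}.\tag{4.4}$$

The geodesic from $\gamma(s-h)$ to $\gamma(s+h)$ has some length $l\le2h$, and energy at most $l\,(j+\frac12j''h^2-\frac13Hh^2+o(h^2))$. Comparing with (4.3) we obtain
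$$j\,(2h-l)\le\tfrac23Gh^3+o(h^3).$$
Thus $G\ge0$, and (4.1) holds with $\beta=\sqrt{jG}/|j'|$. The fields $V_\pm=T_{\gamma(s)}^{\gamma(s\pm h)}-\mathrm{id}$ satisfy $\|V_\pm\|\le h$ and $\|V_+-V_-\|\ge l$ in $L^2(\gamma(s))$. Therefore
$$\|V_\pm\|=h+O(h^3),\qquad\|V_++V_-\|^2\le4h^2-l^2\le\Big(\frac{8G}{3j}+o(1)\Big)h^4.$$

Now let $W=W(\gamma(s),\nu)>0$, $\xi=(T_{\gamma(s)}^\nu-\mathrm{id})/W$ and $\sigma=(J(\nu)-j)/W$. For fixed $\tau>0$ and small $h$, the value of $J$ at $(\mathrm{id}+\tau h^2\xi)_\#\gamma(s)$ is at most $j+\tau h^2\sigma$. Join this measure to $\gamma(s\pm h)$ by geodesics. Their lengths are at most $l_\pm=\|V_\pm-\tau h^2\xi\|$, and
$$l_\pm=h\mp\tau h^2\langle v,\xi\rangle+o(h^2),$$
$$l_++l_-\le\sqrt{2l_+^2+2l_-^2}\le2h+h^3\big(\tau\sqrt{8G/(3j)}+\tau^2\big)+o(h^3).$$
By (4.4), the means of $J$ on them are at most
$$j\pm\tfrac12j'h+h^2\big(\tfrac14j''+\tfrac12\tau\sigma-\tfrac1{12}H\big)+o(h^2).$$
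Comparing again with (4.3),
$$0\le j\tau^2+\tau\big(\sigma-j'\langle v,\xi\rangle+\sqrt{8jG/3}\big)+G/6.$$
As $\tau>0$ is arbitrary, $\sigma-j'\langle v,\xi\rangle\ge-\sqrt{6jG}$. This implies (4.2). □

We now parametrize the ray by $y=-\log j$, for large $y$. We write $\gamma_y$ for its point with $J(\gamma_y)=e^{-y}$, and $L=ds/dy=j/|j'|$ for its speed. The singular part of $j''$ is nonnegative, so (4.1) gives, in the sense of distributions in $y$,
$$(\log L)'\ge m+\beta^2,\qquad m=\frac{J(\gamma_y)}{K(\gamma_y)}-1.\tag{4.5}$$
The function $w=e^yg(\lambda_{\gamma_y})$ satisfies
$$\int w\,d\gamma_y=1,\qquad\frac m{1+m}=\int\chi(y-\log w)\,w\,d\gamma_y.\tag{4.6}$$
Hence $m\ge\eta_\infty$, the function $e^{-\eta_\infty y}L$ is nondecreasing, and
$$E(\gamma_y)=\int_y^\infty e^{-t}L(t)\,dt\ge e^{-y}L(y).\tag{4.7}$$
In particular, rays can exist only if $\eta_\infty<1$.

To bound $L$ from above, note that $\Lambda'(y+t)\le\Lambda'(y)e^{\eta t_+}$ with $\eta=\eta(y)<1$. So the inner integral in (3.1), for $\mu=\gamma_y$, is at most $e^{-y}\max(w,w^{1-\eta})\Lambda'(y)/(1-\eta)$. Since $\max(w,w^{1-\eta})\le w+\eta$, (4.7) yields
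$$cL(y)\le\frac{1+\eta(y)}{1-\eta(y)}\,\Lambda'(y).\tag{4.8}$$

### 4.1. First case: $\eta_\infty>0$

This case contains the powers $f(s)=s^q$.

**Theorem 4.2.** *Assume G1 and $\eta_\infty>0$. Any two rays $\gamma^0,\gamma^1$, with speeds $L_0,L_1$, satisfy*
$$\liminf_{y\to\infty}\frac{W(\gamma_y^0,\gamma_y^1)}{L_0(y)+L_1(y)}=0.$$

*Proof.* By (4.5) and (4.8), $\int^y\beta_i^2\le\log\Lambda'(y)-\eta_\infty y+C=o(y)$. Hence $\int^y\beta_i=o(y)$. By T2 and (4.2), the derivative of $W(\gamma_y^0,\gamma_y^1)$ is at most $3\beta_0L_0+3\beta_1L_1$. So the ratio in the statement is at most
$$o(1)+3\int^y(\beta_0+\beta_1)(t)\,e^{-\eta_\infty(y-t)}\,dt,$$
whose Cesàro means tend to $0$. □

### 4.2. Second case: $\eta_\infty=0$

Here we assume G1 and G2, and compare rays with an explicit curve. Throughout, $y$ is large and constants do not depend on $y$. On $B$ set
$$w_0=\tfrac12(N+2-N|x|^2),\qquad a=\int w_0\log w_0\,dU,\qquad t=t(x)=a-\log w_0(x).$$
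Then $\int w_0\,dU=1$ and $\int w_0t\,dU=0$. We also set
$$R(y)=\Lambda(y-a)/c,\qquad\varepsilon=R'/R,\qquad\bar\eta(y)=\eta(y-a)=R''/R'.$$
By G1 we have $0\le\bar\eta\le\varepsilon$, and so $-\varepsilon^2\le\varepsilon'\le0$. Moreover $\varepsilon\to0$, while $R'$ is nondecreasing with limit $1/(c\rho)\in(0,+\infty]$.

Let $[\varphi](x)$ denote the mean of $\varphi$ on the ball of center $0$ and radius $|x|$, and define
$$Z_y(x)=x\,\big[R(y+t)^N\big]^{1/N}(x),\qquad\nu_y=(Z_y)_\#U.$$
Since $\det\nabla Z_y=R(y+t)^N$, we have $\lambda_{\nu_y}\circ Z_y=\Lambda(y-\log w_0)$. Hence $J(\nu_y)=e^{-y}$.

The function $t$ is bounded below and $[e^{t/2}]$ is bounded. Both $R(y+t)/R(y)$ and $R'(y+t)/R'(y)$ lie between $1-C\varepsilon$ and $e^{\varepsilon t_+}$, and $R''\le\varepsilon^2R$. So Taylor's formula gives, uniformly on $B$,
$$Z_y=Rx\big(1+\varepsilon[t]+O(\varepsilon^2)\big),\qquad\partial_yZ_y=R'x\,(1+O(\varepsilon)).\tag{4.9}$$
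Since $\nabla w_0=-Nx$ and $\operatorname{div}(x[t])=Nt$, we have $\int|x|^2[t]\,dU=\int w_0t\,dU=0$. Therefore
$$M(\nu_y)^2=R^2+O(R'^2).\tag{4.10}$$

Let now $\gamma$ be a centered ray. With $Z=Z_y$ and $T=T_{\nu_y}^{\gamma_y}$, put
$$\xi=T\circ Z-Z,\qquad W=\|\xi\|_{L^2(U)}=W(\gamma_y,\nu_y),\qquad\delta=M(\gamma_y)-R.$$
We regard the function $w$ of (4.6) as a function on $B$, by composing it with $T\circ Z$, and we set $\omega=\|\sqrt w-\sqrt{w_0}\|_{L^2(U)}\le2$.

**Lemma 4.3.** *We have $m\ge\bar\eta-C|\bar\eta'|\omega$.*

*Proof.* Let $\Phi(r)=r\log\min(r,\max w_0)$. Since $\chi$ is nonincreasing, and convex near $+\infty$, (4.6) gives
$$\frac m{1+m}\ge\chi(y-a)+|\chi'(y-a)|\int\big(\Phi(w)-\Phi(w_0)\big)dU.$$
The integral is $O(\omega)$, because $|\frac d{dr}\Phi(r^2)|\le C(1+r)$. We conclude by bounding the increasing convex function $r/(1-r)$ from below by its tangent at $\chi(y-a)$. □

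**Lemma 4.4.** *For a suitable constant $C_0$, the quantity $\Gamma=\int\partial_yZ\cdot\xi\,dU+C_0R'^2\varepsilon^2$ satisfies*
$$R'^2\omega^2+\varepsilon\int\min(|\xi|^2,R|\xi|)\,dU\le C\Gamma,\tag{4.11}$$
$$-CR'\varepsilon\le\delta\le\Gamma/R'+C(W^2+R'^2)/R.\tag{4.12}$$

*Proof.* Let $\Pi$ be the radial function on the ball $Z(B)$ which vanishes on its boundary and satisfies $-\nabla\Pi\,dz=(\partial_yZ\circ Z^{-1})\,d\nu_y$. Integrating along radii and using (4.9),
$$\Pi\circ Z=\frac{RR'}{N(cR)^N}\,w_0\,(1+O(\varepsilon)).$$
Under the change of variables $z=Z(x)$ we have $dz=c^NR(y+t)^NdU$. Hence
$$\Pi\,dz\le CRR'\,dU,\qquad N\varepsilon(y+t)\,\Pi\,dz=R'^2(1+\vartheta)w_0\,dU,\tag{4.13}$$
for a function $\vartheta\ge-C\varepsilon$ with $\int\vartheta^2dU\le C\varepsilon^2$.

Put $n=(\det\nabla T)^{1/N}$. We integrate by parts against $(\Pi-\theta)_+$ and let $\theta\to0$. Writing $D^sT$ for the singular part of $DT$, we obtain
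$$\int\partial_yZ\cdot\xi\,dU=N\int\Pi(n-1)\,dz+\int\Pi(\operatorname{tr}\nabla T-Nn)\,dz+\int\Pi\,d(\operatorname{tr}D^sT).\tag{4.14}$$
The last two terms are nonnegative.

To estimate the first one, write $n\circ Z-1=\varepsilon(y+t)h$. By T1, the map $T$ changes $\lambda$ into $\lambda+h\ell(\lambda)$. So log-convexity of $g$ gives $w/w_0\ge e^{-h}$. Let $F(r)=\min(r^2,|r|)$ and $\psi=w/w_0-1+h$. Then
$$\psi\ge e^{-h}-1+h\ge\max\big(\tfrac13F(h),\tfrac12h_-^2\big),\qquad\psi\ge\tfrac w{w_0}-1-\log\tfrac w{w_0}\ge\big(\sqrt{w/w_0}-1\big)^2.$$
We also have
$$\psi+\vartheta h\ge\tfrac12\psi+\vartheta_+F(h)-C\vartheta^2.$$
This is immediate if $\vartheta h\ge0$. If $\vartheta h<0$, it follows from Young's inequality when $h\le1$, and from $\vartheta\ge-1/6$ when $h>1$. Now $\int w_0h\,dU=\int w_0\psi\,dU$ and $F(n\circ Z-1)\le\varepsilon(y+t)F(h)$. So (4.13) gives
$$N\int\Pi(n-1)\,dz=R'^2\int w_0(\psi+\vartheta h)\,dU\ge\frac{R'^2\omega^2}4+\frac N{12}\int\Pi F(n-1)\,dz-CR'^2\varepsilon^2.$$

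Every symmetric positive semidefinite matrix $X$, with $n=(\det X)^{1/N}$, satisfies
$$F(|X-I|)\le C\big(\operatorname{tr}X-Nn+NF(n-1)\big).$$
Indeed, the bracket vanishes only at $I$, has a positive definite Hessian there, and is at least $\operatorname{tr}X-2N$. Also $|D^sT|\le\operatorname{tr}D^sT$. Thus, for $C_0$ large, (4.14) yields
$$R'^2\omega^2+\mathcal D\le C\Gamma,\qquad\text{where }\ \mathcal D=\int\Pi F(|\nabla T-I|)\,dz+\int\Pi\,d|D^sT|.$$

We next use the weighted Poincaré inequality of [4], which extends to $BV_{loc}$ by approximation: if $\phi$ has median $0$ on $B$, then $\int_B|\phi|\le C\int_B\operatorname{dist}(x,\partial B)\,d|D\phi|$. The tangential eigenvalues of $\nabla Z$ are comparable to $R$ and the radial one is at least $R/C$, so $|\nabla Z|\le CR^{1-N}\det\nabla Z$. The inequality therefore becomes
$$\int|\phi|\,d\nu_y\le\frac C{R'}\int\Pi\,d|D\phi|$$
for functions on $Z(B)$ with $\nu_y$-median $0$.

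Let $\zeta$ be a component of $(T-\mathrm{id})/R$ minus its median, and take $\phi=\operatorname{sgn}(\zeta)F(\zeta)$. The chain rule gives
$$\int F(\zeta)\,d\nu_y\le\frac C{RR'}\Big(\int\Pi\min(|\zeta|,1)\,|\nabla T-I|\,dz+\int\Pi\,d|D^sT|\Big).$$
For $r\ge0$ we have $\min(|\zeta|,1)\,r\le\theta F(\zeta)+C_\theta F(r)$. By (4.13) the first term can be absorbed if $\theta$ is small, so $RR'\int F(\zeta)\,d\nu_y\le C\mathcal D$. Since $F$ is comparable to a convex doubling function, Jensen's inequality lets us replace the median by the mean. The mean is zero, as both measures are centered. This proves (4.11).

Finally, expanding $M(\gamma_y)^2=\|Z+\xi\|^2$ with (4.9) and (4.10) gives
$$M(\gamma_y)^2-R^2=2\Gamma/\varepsilon+W^2+O(R'W+R'^2).$$
Since $\Gamma\ge0$, this implies (4.12). □

**Theorem 4.5.** *Assume G1, G2 and $\eta_\infty=0$. Every centered ray satisfies $L/R'\to1$ and $W(\gamma_y,\nu_y)/R'\to0$ as $y\to\infty$.*

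*Proof.* *Step 1: the speed.* Let $\sigma=\log(R'/L)$ and $A(y)=C\int_y^\infty|\bar\eta'|\omega$, with the constant of Lemma 4.3. Then $A=O(\bar\eta)$. By (4.5), the function $\sigma+A+\int^y\beta^2$ is nonincreasing, and by (4.8), $\liminf\sigma\ge0$. So $Q(y)=\int_y^\infty\beta^2$ is finite, $\sigma$ has a limit $\sigma_\infty\ge0$, and $\sigma\ge Q-A$. Consequently
$$\delta'\le L-R'\le R'(2A-Q/2).\tag{4.15}$$
If $\sigma_\infty>0$, the first inequality would give $\limsup\delta/R<0$, against (4.12). Thus $L/R'\to1$.

Since $R'\bar\eta=R''$, integrating (4.15) and using (4.12) gives $\int^yR'Q\le CR'(y)$. As $Q$ is nonincreasing,
$$Q\le C\varepsilon.\tag{4.16}$$

*Step 2: a rough bound on the distance.* The tangent field of $\nu_y$ is $\partial_yZ\circ Z^{-1}$, and $J(\nu_y)=J(\gamma_y)$. So T2 and (4.2) give
$$\tfrac12(W^2)'+\Gamma\le3\beta LW+C_0R'^2\varepsilon^2.\tag{4.17}$$
For $k\ge k_0$, with $k_0$ large, define $y_k$ by $R(y_k)=2^k$, and put
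$$I_k=[y_k,y_{k+1}],\qquad\varepsilon_k=\varepsilon(y_k),\qquad R'_k=2^k\varepsilon_k,\qquad\beta_k=\int_{I_k}\beta.$$
On $I_k$ both $\varepsilon$ and $R'$ vary by at most a factor $2$, and $|I_k|$ is comparable to $1/\varepsilon_k$. Integrating (4.17) and absorbing the supremum of $W$,
$$\sup_{[y_{k_0},y_{k+1}]}W^2+\int_{y_{k_0}}^{y_{k+1}}\Gamma\le CS_k^2,\qquad S_k=1+\sum_{i=k_0}^kR'_i\big(\beta_i+\varepsilon_i^{1/2}\big).\tag{4.18}$$
By (4.16), $\beta_i\le(|I_i|Q(y_i))^{1/2}\le C$. Since $R'_i\le\min(R'_k,2^i)$, it follows that
$$S_k\le CR'_k\log(1/\varepsilon_k)\le CR'_k\varepsilon_k^{-1/4}.$$

*Step 3: improving the bound.* By Step 2 and Lemma 4.4, the mean of $\omega$ on $I_k$ is at most $C\varepsilon_k^{1/4}$, and the mean of $\delta$ is at most $C2^k\varepsilon_k^{3/2}$. Since $|\bar\eta'|$ is nonincreasing,
$$A(y_k)\le C\sum_{i\ge k}\varepsilon_i^{1/4}|I_i|\,|\bar\eta'(y_i)|\le C\varepsilon_k^{1/4}\int_{y_{k-1}}^\infty|\bar\eta'|\le C\varepsilon_k^{5/4}.$$
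Integrate (4.15) up to $y_k$, starting from a point of $I_{k-2}$ where $\delta$ does not exceed its mean. With the lower bound in (4.12) we obtain $2^kQ(y_k)\le C2^k\varepsilon_k^{5/4}$. Hence
$$\beta_k\le C\varepsilon_k^{1/8},\qquad S_k\le1+C\sum_{i=k_0}^k2^i\varepsilon_i^{9/8}.\tag{4.19}$$
For any $\theta>0$ we have $\varepsilon_i\le\theta$ for all large $i$, so
$$S_k\le C_\theta+C\sum_{i\ge0}2^i\min(\theta,2^{-i}R'_k)^{9/8}\le C_\theta+C\theta^{1/8}R'_k.$$
If $\rho=0$, then $R'\to\infty$, and the theorem follows from (4.18).

From now on $\rho>0$. Then $R$ and $1/\varepsilon$ are comparable to $y$. By (4.19), $\beta$ is integrable near $+\infty$ and $S_k$ is bounded. By (4.17) and (4.18), $W$ has a finite limit and $\Gamma$ is integrable. Since $\varepsilon$ is not integrable, (4.11) gives
$$\liminf_{y\to\infty}\int\min(|\xi|^2,R|\xi|)\,dU=0.\tag{4.20}$$

*Step 4: the tails.* We claim that, for a large constant $C_1$,
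$$\int(|x|-C_1y)_+^2\,d\gamma_y\to0.\tag{4.21}$$
Given $\theta>0$, choose $y'$ with $3\int_{y'}^\infty\beta L\le\theta$. Choose a bounded probability density $u_0$, supported in some ball $\{|x|<r_0\}$, with $W(u_0,\gamma_{y'})\le\theta$. Let $u_\tau$ be the bounded solution of $\partial_\tau u=\Delta P(u)$ with datum $u_0$.

We use two classical properties of this solution. It obeys the comparison principle [12]. It is also the Wasserstein gradient flow of $J$ (see [1, Theorem 11.2.5]; the doubling condition on $f$ holds because $\lambda/\ell$ is bounded near $0$). This means that, for a.e. $\tau$, its tangent field satisfies $\int\tilde v\cdot(\mathrm{id}-T_{u_\tau}^\nu)\,u_\tau\,dx\le J(\nu)-J(u_\tau)$ for all $\nu$.

Set $\tau(y)=\int_{y'}^yL(r)^2e^r\,dr\le Ce^y$, so that $\tau'=L/|j'|$. When we apply T2 and (4.2) to $\gamma_y$ and $u_{\tau(y)}$, the terms containing $J$ cancel. Thus the distance between these curves has derivative at most $3\beta L$, and
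$$W(\gamma_y,u_{\tau(y)})\le2\theta\qquad\text{for }y\ge y'.$$

We now use Aleksandrov reflection. If $|x|\ge|x'|+2r_0$, the hyperplane bisecting $x$ and $x'$ leaves $x'$ and the support of $u_0$ on the same side. Comparing $u$ with its mirror image on that side gives $u_\tau(x)\le u_\tau(x')$. As the mass is $1$, it follows that $u_\tau(x)\le2^N|B_1|^{-1}|x|^{-N}$ for $|x|\ge4r_0$.

Moreover $P(s)/s\le Ce^{-\rho\lambda/2}$ for $\lambda=s^{-1/N}\ge1$. So there is $C_1$, depending only on $N$ and $\rho$, such that $P(u_\tau)\le Ce^{-2y}u_\tau$ on $\{|x|>C_1y\}$ for all $\tau$ and all large $y$. The Laplacian of $(|x|-C_1y)_+^2$ vanishes outside this set and is at most $2N$ on it. Hence
$$\int(|x|-C_1y)_+^2\,u_{\tau(y)}\,dx\le C\tau(y)e^{-2y}\to0.$$
The $L^2(\mu)$ norm of a 1-Lipschitz function is 1-Lipschitz in $\mu$ with respect to $W$. Since $\theta$ is arbitrary, (4.21) follows.

Finally, $|Z|\le Cy$. Where $|T\circ Z|\le2C_1y$ we have $|\xi|\le CR$, and elsewhere $|\xi|\le C(|T\circ Z|-C_1y)$. So (4.20) and (4.21) give $\liminf W=0$. Since $W$ has a limit, $W\to0$. □

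## 5. The Case of Close Barycenters

*Proof of Theorem 2.1.* Necessity is Theorem 3.1. Let $d=|b(\mu_0)-b(\mu_1)|$ and assume $c\rho d<\pi$. By Lemma 2.4 it is enough to prove
$$D(\mu_0,\mu_1)<E(\mu_0)+E(\mu_1).\tag{5.1}$$
We may suppose that the right hand side is finite. Let $\gamma^0,\gamma^1$ be rays from $\mu_0,\mu_1$, with speeds $L_0,L_1$.

Suppose first that $\rho=0$. Follow both rays up to the level $y$ and join them by a geodesic, on which $J\le e^{-y}$. By (4.7),
$$D(\mu_0,\mu_1)\le E(\mu_0)+E(\mu_1)-e^{-y}\big(L_0(y)+L_1(y)-W(\gamma_y^0,\gamma_y^1)\big).$$
If $\eta_\infty>0$, the bracket is positive for some $y$ by Theorem 4.2. If $\eta_\infty=0$, Theorem 4.5 gives $W(\gamma_y^0,\gamma_y^1)\le d+o(R')$ and $L_i\sim R'\to\infty$, so the bracket is positive for large $y$.

Suppose now that $\rho>0$. Then $\eta_\infty=0$ and $L_i\to r_*=1/(c\rho)$. The function $\varphi_0(t)=(e^{2t}-1)^{-1/2}$ satisfies
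$$\int_0^\infty\varphi_0\,dt=\frac\pi2,\qquad\int_0^\infty e^t\Big(\sqrt{1+\varphi_0^2}-1\Big)dt=1.$$
Since $d<\pi r_*$, there is a bounded function $\varphi$ with bounded support such that $0\le\varphi\le\varphi_0$ and
$$\int_0^\infty\varphi\,dt=\frac d{2r_*},\qquad\alpha:=\int_0^\infty e^t\big(\sqrt{1+\varphi^2}-1\big)dt<1.$$

Fix a large $y$. For $i=0,1$ and $t\ge0$, translate $\gamma^i_{y-t}$ by the distance $r_*\int_t^\infty\varphi$ towards the barycenter of the other ray. The new curves still start from $\mu_0$ and $\mu_1$, and by T3 their speeds are $\sqrt{L_i(y-t)^2+r_*^2\varphi(t)^2}$. At $t=0$ they have the same barycenter. By Theorem 4.5 their endpoints are then at distance $o(1)$, so a geodesic joins them with energy $o(e^{-y})$. Using (4.7) and $L_i\to r_*$, we obtain
$$D(\mu_0,\mu_1)\le E(\mu_0)+E(\mu_1)-2r_*e^{-y}\big(1-\alpha+o(1)\big).$$
For large $y$ this is (5.1). □
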